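\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Optimal testing of linear constraints on the expected cell frequencies\\ in tables of any size and sparseness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a test of $r$ linear constraints on the expected counts of a contingency table. Its size is at most $\alpha$ for every sample size, every number of cells and every null distribution. It detects a squared Hellinger distance $\varepsilon$ from the model with $O(\min\{r^{2/3}\varepsilon^{-4/3},r^{3/4}\varepsilon^{-1}\})$ observations, where the constant depends on the constraints only through a Hoffman constant. This order is optimal, and was previously known for the comparison of two independent samples. The test also attains the power predicted by the noncentral chi-square approximation when $r\to\infty$ and the table is not too sparse. For marginal homogeneity in an $I\times I$ table we find the optimal sample size, up to constants, for every power divergence. It is $\min\{I^{2/3}\varepsilon^{-4/3},I^{3/4}\varepsilon^{-1}\}$ for index $\lambda>-1$, and it jumps to $I^{7/4}\varepsilon^{-1}$ for $\lambda\le-1$. The same test is optimal for all $\lambda$.
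\end{abstract}

\section{Introduction}

Let $n=(n_1,\dots,n_k)^T$ be a contingency table obtained by classifying $N$ independent observations, with cell probabilities $p$ and mean vector $m=Np$. Haber and Brown \cite{HB} studied loglinear models in which $m$ also satisfies linear constraints $C^Tm=0$, where $C$ is a known $k\times r$ matrix. Mart\'{\i}n and Pardo \cite{MP} developed minimum $\phi$-divergence inference for these models. Following them, we speak of a \emph{marginal model} when the linear constraints are the only restriction. The leading example is marginal homogeneity (MH) in a square table.

The theory in \cite{HB,MP} keeps $k$ and $p$ fixed while $N\to\infty$, and exact sizes and powers are explored in \cite{MP} by simulating a $4\times4$ table. Marginal models, however, are most useful when the table is too large to be modeled cell by cell. Two basic questions then arise. Can the size be controlled without assumptions on the expected counts? And how many observations are needed to detect a given divergence from the model?

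Likelihood ratio theory with a growing number of constraints was developed by Hjort et al.\ \cite{HMV} and Chen et al.\ \cite{CPQ}. It requires moment conditions, and $r$ must be much smaller than $N$. Asymptotically valid resampling tests of MH are studied by Bugni et al.\ \cite{BBR}. Sharp answers under arbitrary sparseness are known for the equality of two distributions on $r$ categories. After Batu et al.\ \cite{Batu}, Chan et al.\ \cite{CDVV} showed that detecting an $\ell_1$ distance $\varepsilon$ takes a sample of order
\begin{equation}\label{rate1}
\max\{r^{2/3}\varepsilon^{-4/3},\ r^{1/2}\varepsilon^{-2}\}.
\end{equation}
By Diakonikolas and Kane \cite{DK} and Daskalakis et al.\ \cite{DKW}, detecting a squared Hellinger distance $\varepsilon$ takes a sample of order
\begin{equation}\label{rate2}
\min\{r^{2/3}\varepsilon^{-4/3},\ r^{3/4}\varepsilon^{-1}\}.
\end{equation}
In that problem different constraints involve disjoint cells. In a general marginal model the estimated constraints have an unknown full covariance matrix, which cannot be estimated consistently from so few observations. In general there is also no symmetry on which to base a permutation test.

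We show that (\ref{rate1}) and (\ref{rate2}) nevertheless suffice for \emph{every} marginal model with $r$ constraints and bounded Hoffman constant, however many cells it has. One explicit test achieves both, with size at most $\alpha$ in every finite sample. For MH we obtain matching upper and lower bounds over the whole power divergence family, and find a new exponent, $7/4$, for $\lambda\le-1$. In particular, the noncentrality parameter must be of order $I^{7/4}$ to guarantee power, whereas the chi-square approximation suggests $I^{1/2}$.

Several ingredients have precedents. Ridge-regularized quadratic statistics appear in Chen et al.\ \cite{CPPW} and, with sample splitting, in Hagrass et al.\ \cite{HSL}. The flattening step of \cite{DK} is a diagonal version of our weights. Martingale forms of quadratic statistics are used by Hall \cite{Hall}, and studentization that is valid in any dimension by Kim and Ramdas \cite{KR}. What we add is a ridge determined by a $D$-optimal design, together with a spectral bound for the estimated weights that needs no assumption on $p$ and loses no logarithmic factor.

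Section \ref{S2} introduces the notation and relates the divergence from the model to a regularized noncentrality parameter. Section \ref{S3} studies the estimated weights. In Section \ref{S4} the test is defined and its size and power are obtained. Section \ref{S5} treats marginal homogeneity.

\section{Basic notation and definitions}\label{S2}

Let $C$ have rank $r\ge1$ and rows $c_1^T,\dots,c_k^T$, and let $\mathcal P$ be the set of probability vectors on the $k$ cells. The model is
\[
M=\{q\in\mathcal P:C^Tq=0\},
\]
and it is assumed to be nonempty. Constraints $C^Tp=d$ take this form after subtracting $d$ from every row. We work with multinomial sampling and $N\ge2$. Poisson sampling reduces to this case by conditioning on the total count. Put
\[
\mu=C^Tp,\qquad\Sigma=\sum_ip_ic_ic_i^T,\qquad r_N=\min\{r,N\}.
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $K$ denotes constants that may change from line to line. They never depend on $k,r,N,C$ or $p$.

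The power divergences of Cressie and Read \cite{CR} are
\[
D_\lambda(p,q)=\sum_iq_i\phi_\lambda(p_i/q_i),\qquad
\phi_\lambda(x)=\frac{x^{\lambda+1}-x-\lambda(x-1)}{\lambda(\lambda+1)},
\]
with the usual limits at $\lambda\in\{0,-1\}$ and at zero entries. Let $H^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. An argument $M$, as in $D_\lambda(p,M)$, denotes the minimum over $q\in M$. The ratio $\phi_\lambda(x)/(\sqrt x-1)^2$ is bounded away from zero. It is bounded near $0$ if $\lambda>-1$, and near $\infty$ if $\lambda<0$. Hence there are positive constants with
\begin{equation}\label{compare}
D_\lambda\ge k_\lambda H^2,\qquad
D_\lambda(p,q)\le K_\lambda H^2(p,q)\quad\text{if}\quad
\begin{cases}\lambda>-1\text{ and }p\le6q,\text{ or}\\ \lambda<0\text{ and }q\le6p.\end{cases}
\end{equation}
By linear programming duality,
\[
\|\mu\|_*:=\max\{\theta^T\mu:\|C\theta\|_\infty\le1\}=\min\{\|a\|_1:C^Ta=\mu\}.
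\]

\begin{Definition}
The \emph{Hoffman constant} $\kappa$ of the model is the least number such that $\min_{q\in M}\|p-q\|_1\le\kappa\|C^Tp\|_*$ for all $p\in\mathcal P$.
\end{Definition}

This constant is finite \cite{Hof} and at least $1$. It measures the cost of requiring the corrected table to be a probability vector.

\begin{Remark}\label{Rkappa}
For the following models $\kappa$ is bounded independently of the number of categories.

i) Suppose that each $-c_i$ is a nonnegative combination of rows with total weight at most $\kappa_0$, where $\kappa_0\ge1$. Then some $a\ge0$ has $C^Ta=-\mu$ and $\|a\|_1\le\kappa_0\|\mu\|_*$. Taking $q=(p+a)/(1+\|a\|_1)$ gives $\kappa\le2\kappa_0$. The two-sample problem has rows $\pm e_j$, so $\kappa_0=1$. For MH of $T$ variables we may take $\kappa_0=T-1$, because the rows of the $T$ cyclic shifts of a cell add up to zero.

ii) If the $T$ one-way margins of a table are prescribed, then $\kappa\le2T$. Indeed, each margin is within $2\|\mu\|_*$ of its target in $\ell_1$, and can be corrected by a maximal coupling.
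\end{Remark}

\begin{Definition}
A \emph{ridge matrix} is a positive definite $r\times r$ matrix $Q$ such that
\begin{equation}\label{ridge}
c_i^TQ^{-1}c_i\le1\quad\text{for all }i,\qquad
\theta^TQ\theta\le r\|C\theta\|_\infty^2\quad\text{for all }\theta.
\end{equation}
The \emph{regularized noncentrality parameter} is $\Lambda_t=N^2\mu^T(tQ+N\Sigma)^{-1}\mu$, $t>0$. Its limit $\Lambda_0=N\mu^T\Sigma^+\mu$ is the usual noncentrality parameter.
\end{Definition}

A ridge matrix always exists. If $w\in\mathcal P$ maximizes $\det\sum_iw_ic_ic_i^T$, then $c_j^T(\sum_iw_ic_ic_i^T)^{-1}c_j\le r$ for all $j$ (Kiefer and Wolfowitz \cite{KW}). So $Q=r\sum_iw_ic_ic_i^T$ satisfies (\ref{ridge}). This amounts to spreading $r$ pseudo-observations over the table according to a $D$-optimal design. We fix a ridge matrix from now on.

The next lemma shows that $\Lambda_1$ is large whenever $p$ is far from the model.

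\begin{lemma}\label{Ldual}
Let $\theta$ maximize $2\theta^T\mu-\theta^T\Sigma\theta$ subject to $\|C\theta\|_\infty\le1/2$, and put $\Delta=\theta^T\mu$. Then
\begin{equation}\label{Lambda}
\Lambda_1\ge\frac{N^2\Delta^2}{r+N\Delta},\qquad
\Lambda_1\ge\frac{N^2\|\mu\|_*^2}{r+N}.
\end{equation}
Moreover, there is $p'\in\mathcal P$ with $p/2\le p'\le3p$, $H^2(p,p')\le4\Delta$ and $\|C^Tp'\|_*\le4\Delta$. In particular, $H^2(p,M)\le16\kappa\Delta$.
\end{lemma}

\begin{proof}
The first order condition says that $\theta$ maximizes the linear form $\vartheta\mapsto\vartheta^T(\mu-\Sigma\theta)$ on the feasible set. Thus
\[
\Delta=\theta^T\Sigma\theta+\tfrac12\|\mu-\Sigma\theta\|_*.
\]
For every $\vartheta\ne0$ we have $\Lambda_1\ge N^2(\vartheta^T\mu)^2/\vartheta^T(Q+N\Sigma)\vartheta$. Taking $\vartheta=\theta$, or a maximizer in the definition of $\|\mu\|_*$, and using (\ref{ridge}), we obtain (\ref{Lambda}).

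Let $g=C\theta$. Then $\sum_ip_ig_i=\Delta\in[0,1/2]$ and $\sum_ip_ig_i^2\le\Delta$. Put $p_i'=p_i(1-g_i)/(1-\Delta)$. This vector lies between $p/2$ and $3p$, and $C^Tp'=(\mu-\Sigma\theta)/(1-\Delta)$ has norm $\|\cdot\|_*$ at most $4\Delta$. The vector with entries $\sqrt{p_i(1-g_i)}$ is within $\sqrt\Delta$ of the unit vector $\sqrt p$. Normalizing it at most doubles this distance, so $H^2(p,p')\le4\Delta$. The last assertion follows from the triangle inequality and $H^2(p',q)\le\|p'-q\|_1$.
\end{proof}

\section{Sequential estimator of the weight matrix}\label{S3}

List the observations in their sampling order, or in a uniformly random order. Let $x_t=c_i$ if observation $t$ falls in cell $i$. The vectors $x_1,\dots,x_N$ are independent, with $Ex_t=\mu$ and $Ex_tx_t^T=\Sigma$.

\begin{Definition}
The \emph{sequential weight matrices} are
\[
A_s=sV_s^{-1},\qquad V_s=Q+\sum_{i<s}x_ix_i^T,\qquad s=1,\dots,N.
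\]
\end{Definition}

The matrix $A_s$ plays the role of $\Sigma^{-1}$, and its quality is described by
\[
\Gamma_s=\Sigma^{1/2}A_s\Sigma^{1/2},\qquad
\Gamma^*=\max\{1,\|\Gamma_1\|,\dots,\|\Gamma_N\|\}.
\]
Let $\ell_1\ge\dots\ge\ell_r$ be the eigenvalues of $NQ^{-1}\Sigma$. Their sum is at most $N$ by (\ref{ridge}). Hence the effective number of degrees of freedom satisfies
\[
\nu:=2+\sum_j\min\{1,\ell_j\}\le3r_N.
\]
Replacing $c_i$ by $Q^{-1/2}c_i$ changes neither the eigenvalues of $\Gamma_s$ nor the statistics below. In the proofs of Sections \ref{S3} and \ref{S4} we therefore take $Q=\Id$. Then
\begin{equation}\label{basic}
|x_t|\le1,\qquad\Sigma\preceq\Id,\qquad A_s\preceq N\,\Id,\qquad A_s\Sigma A_s\preceq\|\Gamma_s\|A_s.
\end{equation}

In a sparse table $\Gamma_s$ is far from the identity and its norm need not stay bounded. The next theorem shows that large eigenvalues are exponentially rare.

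\begin{theorem}\label{Tweights}
For every $p\in\mathcal P$, $s\le N$, integer $l\ge1$ and $y\ge1$,
\[
E\tr\Gamma_s^l\le K_l\nu,\qquad
\Pr(\Gamma^*>1+2y)\le4\nu e^{-y},\qquad
\tr\Gamma_s^l\le(\Gamma^*)^l\nu.
\]
In particular, $E(\Gamma^*)^l\le K_l\log^l\nu$.
\end{theorem}

\begin{proof}
We use the matrix supermartingale method of Tropp \cite{Tropp}, with a correction term in the spirit of Minsker \cite{Min}. Let
\[
Y_s=\frac s2\Sigma-\sum_{i\le s}x_ix_i^T.
\]
Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\log Ee^{-x_1x_1^T}\preceq-\Sigma/2$. Lieb's concavity theorem gives $E\tr e^{B+X}\le\tr\exp(B+\log Ee^X)$ for a fixed symmetric $B$ and a bounded random symmetric $X$ (see \cite{Tropp}). Consequently $\tr e^{Y_s}$ is a supermartingale.

Let $\Pi$ project onto the eigenvectors of $N\Sigma$ with eigenvalue at most $1$. The increments of $Y_s$ have mean $-\Sigma/2$, so
\[
Z_s=\tr e^{Y_s}-\tr\{\Pi(\Id+Y_s)\}+\frac{N-s}2\tr(\Pi\Sigma),\qquad0\le s\le N,
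\]
is also a supermartingale, and $Z_0\le\nu$. Let $y_{s1}\ge\dots\ge y_{sr}$ be the eigenvalues of $Y_s$. In an eigenbasis of $Y_s$ the diagonal entries $\pi_j$ of $\Pi$ lie in $[0,1]$. Each term $e^{y_{sj}}-\pi_j(1+y_{sj})$ is therefore nonnegative, and it is at least $e^{y_{sj}}/4$ if $y_{sj}\ge1$. Hence
\begin{equation}\label{Z}
Z_s\ge\frac14\sum_{j:\,y_{sj}\ge1}e^{y_{sj}}\ge0.
\end{equation}

The eigenvalues $\gamma_1\ge\dots\ge\gamma_r$ of $\Gamma_s$ are the max--min values of the quotient $s\,\theta^T\Sigma\theta/\theta^TV_s\theta$. As $V_s\succeq\Id$, we have $\gamma_j\le\ell_j$, which gives the third assertion. If $\gamma_j\ge2$, the quotient is at least $\gamma_j$ on a subspace of dimension $j$, and on that subspace
\[
\theta^TY_{s-1}\theta\ge\Big(\frac{\gamma_j}2-1\Big)\theta^TV_s\theta+\frac12|\theta|^2\ge\frac{\gamma_j-1}2|\theta|^2.
\]
Thus $\gamma_j\le\max\{2,1+2y_{s-1,j}\}$. The second assertion follows from (\ref{Z}) and the maximal inequality for nonnegative supermartingales. For the first, the eigenvalues $\gamma_j\le3$ contribute at most $3^l\nu$ to $\tr\Gamma_s^l$. The others have $y_{s-1,j}>1$, so they contribute at most $K_lZ_{s-1}$.
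\end{proof}

\section{The test statistic}\label{S4}

\subsection{Goodness-of-fit}

We test $H_{Null}:p\in M$ against $H_{Alt}:p\notin M$ by means of
\[
\xi_t=\frac1N\,x_t^T\sum_{s<t}A_sx_s,\qquad
U=\sum_{t=1}^N\xi_t,\qquad
W=\Big(\sum_{t=1}^N\xi_t^2\Big)^{1/2}.
\]
Given $Q^{-1}$, these are computed by rank one updates in $O(Nr^2)$ operations. The weight attached to a pair of observations depends only on observations that precede both. This removes the bias that arises when the weights and the constraints are estimated from the same data.

\begin{Definition}\label{Dtest}
For $0<\alpha<1/2$, the \emph{ridge test} rejects $H_{Null}$ when
\[
U>z_\alpha W+b_\alpha r_N^{1/3},
\]
where $b_\alpha$ is the constant in Theorem \ref{Tsize}.
\end{Definition}

To treat null and alternative together, put $\bar x_t=x_t-\mu$, $\bar\Sigma=\Sigma-\mu\mu^T$ and $\bar\Gamma_s=\bar\Sigma^{1/2}A_s\bar\Sigma^{1/2}$. The ordered eigenvalues of $\bar\Gamma_s$ are at most those of $\Gamma_s$. Let $\bar\xi_t=N^{-1}\bar x_t^T\sum_{s<t}A_s\bar x_s$, with the same $A_s$ as before, and define $\bar U$ and $\bar W$ accordingly. Under $H_{Null}$ the bars have no effect. The $\bar\xi_t$ are martingale differences, and by Theorem \ref{Tweights}
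\begin{equation}\label{sigma}
\sigma^2:=E\bar U^2=\frac1{N^2}\sum_{s=1}^N(N-s)E\tr\bar\Gamma_s^2\le K\nu.
\end{equation}
The following normal approximation holds for all tables.

\begin{theorem}\label{Tclt}
Suppose that $\sigma>0$, and let $\eta=\nu\log^5\nu/\sigma^4$. For all real $z$ and $b$,
\[
\big|\Pr(\bar U>z\bar W+b)-\{1-\Phi(z+b/\sigma)\}\big|\le K(1+|z|)\eta^{1/5}.
\]
\end{theorem}

\begin{proof}
We may assume that $\eta$ is smaller than any given absolute constant. Put $g=1+40\log\nu$. Replace $A_s$ by the predictable matrix $A_s'=A_s1\{\|\Gamma_s\|\le g\}$, and write $\xi_t',U',W'$ for the resulting versions of $\bar\xi_t,\bar U,\bar W$. By Theorem \ref{Tweights} and (\ref{sigma}), they agree with the original ones outside an event of probability at most $4\nu^{-19}\le K\eta$.

\emph{Fourth moments.} Given $\bar x_t$, the variable $\xi_t'$ is a sum of martingale differences bounded by $4$. By (\ref{basic}), their predictable variation satisfies
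\[
w=N^{-2}\sum_{s<t}\bar x_t^TA_s'\bar\Sigma A_s'\bar x_t\le4g,
\]
and $Ew\le K\nu/N$. Rosenthal's inequality for martingales \cite[Theorem 2.12]{HH} gives $E\xi_t'^4\le K(Ew^2+Ew)$. Hence
\begin{equation}\label{fourth}
\sum_tE\xi_t'^4\le Kg\nu\le K\eta\sigma^4.
\end{equation}

\emph{Concentration of $F_s=\tr\bar\Gamma_s^2$.} Delete one observation $x_i$, $i<s$, from $V_s$, and mark the resulting quantities by a minus sign. The Sherman--Morrison formula gives
\[
\bar\Gamma_s=\bar\Gamma_--hh^T,\qquad
h=\frac{\sqrt s\,\bar\Sigma^{1/2}V_-^{-1}x_i}{(1+x_i^TV_-^{-1}x_i)^{1/2}}.
\]
So $|h|^2\le\|\Gamma_-\|$ and $0\le F_--F_s\le2\|\Gamma_-\||h|^2$. The mean of $|h|^2$ over $x_i$ is at most $s^{-1}\tr\Gamma_-^2$, and $\Gamma_-$ is distributed as $\frac s{s-1}\Gamma_{s-1}$. The Efron--Stein inequality and Theorem \ref{Tweights} yield
\[
\Var F_s\le4E\big(\|\Gamma_-\|^3\tr\Gamma_-^2\big)\le K\nu\log^5\nu.
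\]
The truncated variable $F_s'=F_s1\{\|\Gamma_s\|\le g\}$ satisfies $E(F_s-F_s')^2\le\nu^2E[(\Gamma^*)^4;\Gamma^*>g]\le K$. Therefore
\begin{equation}\label{F}
E(F_s'-EF_s)^2\le K\eta\sigma^4.
\end{equation}

\emph{Conditional variances.} Let $h_s=N^{-1/2}\bar\Sigma^{1/2}A_s'\bar x_s$ and $G_t=\sum_{s<t}h_s$. The predictable variation of $U'$ is $\Omega=N^{-1}\sum_t|G_t|^2$. We have $|h_s|^2\le4g$. The conditional covariance of $h_s$ has trace $F_s'/N$ and norm at most $g^2/N$. Thus $|G_t|^2-N^{-1}\sum_{s<t}F_s'$ is a martingale, and its increments $2h_s^TG_s+|h_s|^2-F_s'/N$ have second moments at most
\[
8g^2N^{-1}E|G_s|^2+2E|h_s|^4\le Kg^2\nu/N.
\]
Combining this with (\ref{F}) and averaging over $t$ gives $E(\Omega-\sigma^2)^2\le K\eta\sigma^4$. Since $E(W'^2-\Omega)^2\le\sum_tE\xi_t'^4$, also $E(W'^2-\sigma^2)^2\le K\eta\sigma^4$.

The inequality of Heyde and Brown \cite{HeB} states that, with $\sigma'^2=E\Omega$,
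\[
\sup_x|\Pr(U'\le x\sigma')-\Phi(x)|\le K\Big\{\sigma'^{-4}\Big(\sum_tE\xi_t'^4+\Var\Omega\Big)\Big\}^{1/5}.
\]
Here $\sigma'/\sigma=1+O(\eta^{1/2})$, so the distribution function of $U'/\sigma$ is within $K\eta^{1/5}$ of $\Phi$. Finally, $\Pr(|W'/\sigma-1|>\eta^{1/3})\le K\eta^{1/3}$ by Chebyshev's inequality, and the result follows.
\end{proof}

The last term in Definition \ref{Dtest} absorbs the error of this approximation.

\begin{theorem}\label{Tsize}
There is a constant $b_\alpha$, depending only on $\alpha$, such that for every $C$, $N$ and $p\in M$ the ridge test rejects with probability at most $\alpha$. If $\sigma>0$, this probability is at least $\alpha-K_\alpha r_N^{1/3}/\sigma$.
\end{theorem}

\begin{proof}
Let $b=b_\alpha r_N^{1/3}$. When $\sigma>0$, (\ref{sigma}) gives
\[
\sigma\eta^{1/5}=(\sigma\nu)^{1/5}\log\nu\le K\nu^{3/10}\log\nu\le Kr_N^{1/3}.
\]
The lower bound then follows from Theorem \ref{Tclt}. If $\sigma^2\le\alpha b^2$, the upper bound is Chebyshev's inequality. Otherwise $b/\sigma<\alpha^{-1/2}$, and by Theorem \ref{Tclt} the rejection probability is at most
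\[
\alpha-\Phi'(z_\alpha+\alpha^{-1/2})\,\frac{b_\alpha r_N^{1/3}}\sigma+K(1+z_\alpha)\frac{r_N^{1/3}}\sigma.
\]
This is at most $\alpha$ when $b_\alpha$ is large enough.
\end{proof}

\subsection{Power and sample size}

In this subsection $0<\beta<1$, and constants may depend on $\alpha$ and $\beta$. We first bound the power in terms of the regularized noncentrality parameter.

\begin{theorem}\label{Tpower}
If $\Lambda_1\ge K_{\alpha,\beta}\sqrt{r_N}$, the ridge test has power at least $1-\beta$.
\end{theorem}

\begin{proof}
Let $f_t=N^{-1}\sum_{s<t}A_s\mu$. Then $U=S+U_1+U_2+\bar U$, where
\[
S=\sum_s\Big(1-\frac sN\Big)\mu^TA_s\mu,\qquad
U_1=\sum_s\Big(1-\frac sN\Big)\mu^TA_s\bar x_s,\qquad
U_2=\sum_tf_t^T\bar x_t.
\]
The sequences $1-s/N$ and $\mu^TV_s^{-1}\mu$ are nonincreasing. Chebyshev's sum inequality with weights $s$ gives
\begin{equation}\label{S}
S\ge\frac{N-1}{3N}\sum_s\mu^TA_s\mu\ge\frac16\sum_s\mu^TA_s\mu\ge\frac{N^2}{12}\mu^TV_N^{-1}\mu.
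\end{equation}
Put $R=\sum_s\mu^TA_s\Sigma A_s\mu$ and $R_t=\sum_{i\le t}f_i^T\Sigma f_i$. By the Cauchy--Schwarz inequality, (\ref{basic}) and (\ref{S}),
\[
R_N\le R\le6\Gamma^*S.
\]
The martingales $U_1$ and $U_2$ have predictable variation at most $R$. Also $W\le W_1+W_2$, where
\[
W_1^2=\sum_t(f_t^Tx_t)^2,\qquad
W_2^2=\sum_t\Big(N^{-1}x_t^T\sum_{s<t}A_s\bar x_s\Big)^2,
\]
and $EW_2^2\le K\nu$ by Theorem \ref{Tweights}.

Let $\beta'=\beta/7$ and $b>0$. The inequality of Dubins and Savage \cite{DS} says that a square integrable martingale $X$ starting at $0$ satisfies $\Pr(X_t\ge x+y\langle X\rangle_t\text{ for some }t)\le1/(1+xy)$ for $x,y>0$. Moreover,
\[
E\frac{W_1^2}{(b^2+R)^2}\le E\sum_t\frac{(f_t^Tx_t)^2}{(b^2+R_t)^2}
=E\sum_t\frac{R_t-R_{t-1}}{(b^2+R_t)^2}\le\frac1{b^2}.
\]
Hence each of $-U_1$, $-U_2$ and $W_1$ exceeds $(b+R/b)/\sqrt{\beta'}$ with probability at most $\beta'$. For a suitable $K$, each of $|\bar U|$, $W_2$ and $\Gamma^*$ exceeds $K\sqrt\nu$ with probability at most $\beta'$.

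For $\theta=N(\Id+N\Sigma)^{-1}\mu$ we have $N^2\mu^TV_N^{-1}\mu\ge\Lambda_1^2/\theta^TV_N\theta$ and $E\,\theta^TV_N\theta\le\Lambda_1$. By (\ref{S}) and Markov's inequality, $S<\beta'\Lambda_1/12$ with probability at most $\beta'$.

Take $b$ to be a large constant multiple of $\sqrt\nu$. Outside the seven exceptional events we then have $(2+z_\alpha)R/(b\sqrt{\beta'})\le S/2$, and so
\[
U-z_\alpha W\ge S/2-K\sqrt\nu\ge\beta'\Lambda_1/24-K\sqrt{r_N}.
\]
This exceeds $b_\alpha r_N^{1/3}$ if $K_{\alpha,\beta}$ is large enough.
\end{proof}

We can now extend (\ref{rate1}) and (\ref{rate2}) to arbitrary linear constraints.

\begin{theorem}\label{Tmain}
For every marginal model and every $\varepsilon>0$, the ridge test has power at least $1-\beta$ at $p$ in each of the following cases:

a) $\min_{q\in M}\|p-q\|_1\ge\varepsilon$ and $N\ge K_{\alpha,\beta}\max\{r^{2/3}(\kappa/\varepsilon)^{4/3},\ r^{1/2}(\kappa/\varepsilon)^2\}$;

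b) $H^2(p,M)\ge\varepsilon$ and $N\ge K_{\alpha,\beta}\min\{r^{2/3}(\kappa/\varepsilon)^{4/3},\ r^{3/4}\kappa/\varepsilon\}$.
\end{theorem}

\begin{proof}
a) Here $\|\mu\|_*\ge\delta:=\varepsilon/\kappa$. By (\ref{Lambda}), $\Lambda_1\ge N^2\delta^2/(2r)$ if $N\le r$, and $\Lambda_1\ge N\delta^2/2$ if $N\ge r$. In both cases Theorem \ref{Tpower} applies.

b) We show that the power is at least $1-\beta$ whenever, for some $\delta>0$,
\begin{equation}\label{suff}
\Delta\ge\delta\qquad\text{and}\qquad
N\ge K_0\min\{r^{2/3}\delta^{-4/3},\ r^{3/4}\delta^{-1}\},
\end{equation}
with $K_0\ge1$ large enough. The second condition gives $N\delta\ge K_0^{3/4}r^{1/2}r_N^{1/4}$. By (\ref{Lambda}),
\[
\Lambda_1\ge\tfrac12\min\{N^2\delta^2/r,\ N\delta\}\ge\tfrac12K_0^{3/4}\sqrt{r_N},
\]
so Theorem \ref{Tpower} applies. By Lemma \ref{Ldual} we may take $\delta=\varepsilon/(16\kappa)$.
\end{proof}

Neither bound can be improved over the class of models with $\kappa\le2$. For a) this follows from \cite{CDVV}, and for b) from \cite{DK} or from Theorem \ref{Tmh} below.

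\begin{Remark}
Without a bound on $\kappa$, a fixed distance may require order $r$ observations. Let $d=r-1$ be large and even. By the Gilbert--Varshamov bound there is a linear code $\mathcal S\subset\{\pm1\}^d$ of size $2^{d/2}$ with dual distance greater than $d/10$. Hamming balls of radius $d/10$ around $\mathcal S$ do not cover the cube. So some coset $\mathcal S'$ satisfies $s^Ts'\le0.8d$ for all $s\in\mathcal S$, $s'\in\mathcal S'$.

Take as rows of $C$ the vectors $(\pm e_j,1)$, $j\le d$, and $-B(s/d,1)$, $s\in\mathcal S$, with $B$ large. Let $p_s$ be uniform on the rows $(s_je_j,1)$. For $s\in\mathcal S$, $p_s$ is within $1/B$ of $M$ in total variation. For $s'\in\mathcal S'$, the linear form $(s',-0.8)$ equals $0.2$ on the support of $p_{s'}$ and is at least $-1.8$ on every row. Every $q\in M$ therefore gives this support mass at most $0.9$, so $\|p_{s'}-q\|_1\ge0.2$.

If $N\le d/10$, any $N$ coordinates are uniformly distributed on either coset. The uniform mixtures over $\mathcal S$ and over $\mathcal S'$ then give the sample the same law. Hence every test of size at most $\alpha$ has power at most $\alpha+N/B$ at some $p_{s'}$.
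\end{Remark}

\begin{Remark}
The ordering of the observations can be eliminated. Reject when the ridge test at level $\alpha/2$ rejects for at least half of the orderings. By Markov's inequality this nonrandomized function of the table has size at most $\alpha$, and it satisfies Theorem \ref{Tmain} with other constants.
\end{Remark}

\subsection{Comparison with the chi-square approximation}

If $r\to\infty$ and $\Lambda_0/\sqrt{2r}\to\tau$, the noncentral chi-square approximation predicts limiting power $\Phi(\tau-z_\alpha)$. The next theorem gives conditions under which the ridge test loses nothing relative to this prediction.

\begin{theorem}\label{Teff}
Consider a sequence of models, sample sizes and distributions such that $r\to\infty$,
\[
\frac1r\sum_j\frac1{1+\ell_j}\to0,\qquad\text{and}\qquad
\frac{\Lambda_t}{\sqrt{2r}}\to\tau\in[0,\infty)\quad\text{for every fixed }t\ge0.
\]
Then the lower limit of the rejection probability is at least $\Phi(\tau-z_\alpha)$. Under $H_{Null}$ the rejection probability tends to $\alpha$.
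\end{theorem}

\begin{proof}
Since $\sum_j\ell_j\le N$, we have $N/r\to\infty$. Let $t\to\infty$ so slowly that $\sum_jt/(t+\ell_j)=o(r)$ and $\Lambda_t/\sqrt{2r}\to\tau$. Put
\[
L=t\,\Id+N\Sigma,\qquad B=NL^{-1}\Sigma,\qquad B_s=\frac Ns\,L^{-1/2}V_sL^{-1/2}.
\]
The vectors $L^{-1/2}x_i$ have squared length at most $1/t$ and second moment $B/N\preceq\Id/N$. For a unit vector $e$ it follows that
\[
E|(B_s-EB_s)e|^2\le\frac N{st},\qquad\|EB_s-B\|\le\frac N{st}+\frac1s.
\]
Fix $0<\epsilon<1$. Then $E|(B_s-B)e|^2\to0$, uniformly in $e$ and in $s\ge\epsilon N$.

In Frobenius norm, $\|B-\Id\|_F^2=o(r)$, and hence $E\|B_s-\Id\|_F^2=o(r)$ for these $s$. The eigenvalues of $\Gamma_s$ are the max--min values of $e^TBe/e^TB_se$. So all but $o_P(r)$ of them lie in any given neighborhood of $1$. Since $E\tr\Gamma_s^3\le Kr$, we get $E\tr\Gamma_s^2=r+o(r)$ uniformly in $s\ge\epsilon N$. For smaller $s$ we have $E\tr\Gamma_s^2\le Kr$, and interlacing gives $0\le\tr\Gamma_s^2-\tr\bar\Gamma_s^2\le(\Gamma^*)^2$. As $\epsilon$ is arbitrary, (\ref{sigma}) yields $\sigma^2\sim r/2$. The assertion under $H_{Null}$ now follows from Theorem \ref{Tsize}.

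We use the notation of the proof of Theorem \ref{Tpower}. With $w=NL^{-1/2}\mu$ we have $|w|^2=\Lambda_t$ and
\[
N\mu^TA_s\mu=w^TB_s^{-1}w\ge2|w|^2-w^TB_sw\ge\Lambda_t-w^T(B_s-B)w.
\]
Summing over $s\ge\epsilon N$ gives $S\ge\Lambda_t\{(1-\epsilon)^2/2-o_P(1)\}$.

Write $\mu=\Sigma^{1/2}u$ with $N|u|^2=\Lambda_0$. Then $ER\le\Lambda_0E(\Gamma^*)^2=o(r)$, so $U_1$, $U_2$ and $W_1$ are $o_P(\sqrt r)$. The variables
\[
\xi_i-\bar\xi_i-f_i^Tx_i=N^{-1}\mu^T\sum_{s<i}A_s\bar x_s
\]
have expected sum of squares at most $ER/N$, so $W=\bar W+o_P(\sqrt r)$. Altogether,
\[
U-z_\alpha W-b_\alpha r_N^{1/3}\ge\bar U-z_\alpha\bar W+\sigma\{(1-\epsilon)^2\tau-o_P(1)\}.
\]
Apply Theorem \ref{Tclt}, in which $\eta\to0$, and let $\epsilon\to0$.
\end{proof}

Both displayed conditions of the theorem hold if $\Lambda_0/\sqrt{2r}\to\tau$ and the smallest eigenvalue $\ell_r$ tends to infinity, however slowly.

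\section{Marginal homogeneity}\label{S5}

\subsection{Description of the model and of the classical tests}

In an $I\times I$ table, MH states that $p_{i\bullet}=p_{\bullet i}$ for all $i$. Cell $(i,j)$ has row $c_{ij}=e_i-e_j$ in the space of vectors with zero sum, so $r=I-1$ and $\kappa\le2$. On this space $Q=2\,\Id$ is a ridge matrix, since $|\theta|^2\le\frac I4\max_{i,j}(\theta_i-\theta_j)^2$. We regard cell $(i,j)$ as an arc from $i$ to $j$. A nonnegative table then satisfies MH exactly when it is a nonnegative combination of directed cycles, loops included.

The matrix $\Sigma$ is the graph Laplacian with weights $p_{ij}+p_{ji}$. If all the $p_{ij}$ are of the same order, then $\ell_r$ is of order $N/I$. Theorem \ref{Teff} thus applies as soon as $I\to\infty$ and $N/I\to\infty$, even though almost all cells may be empty.

MH does not reduce to the two-sample problem by ignoring the pairing. When the diagonal is heavy, the Hellinger distance between the two margins can be arbitrarily small compared with $H(p,M)$.

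\begin{Remark}
The statistic of Stuart \cite{Stuart} and Maxwell \cite{Max} is $\max_\theta\sum_t\{2\theta^Tx_t-(\theta^Tx_t)^2\}$. Let $p\in M$ be uniform on a directed cycle through all the categories, and let $N=5I$. Every cell of positive probability has expected count $5$. With probability tending to one as $I\to\infty$, one of these cells is empty. Some $\theta$ then has $\theta^Tx_t=1$ for all $t$, and the statistic equals $5I$. So the chi-square test has size tending to one. The same holds if the statistic is calibrated by exchanging the two responses of each subject at random, since the resulting $p$-value is at most $2^{-4I}$.
\end{Remark}

We shall use the following inequality. Let $a$ be a nonnegative table and $\mathcal E$ a set of off-diagonal cells with $a_e>0$. Suppose that each $e\in\mathcal E$ has an endpoint that belongs to no other off-diagonal cell in the support of $a$. Then, for every $m'\ge0$ satisfying MH,
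\begin{equation}\label{leaf}
H^2(a,m')\ge\sum_{e\in\mathcal E}\Big\{(\sqrt{a_e}-\sqrt{m_e'})^2+\frac{m_e'}2\Big\}\ge\frac13\sum_{e\in\mathcal E}a_e.
\end{equation}
Indeed, balance at that endpoint puts mass at least $m_e'$ on adjacent cells where $a$ vanishes, and each such cell is counted at most twice.

\begin{Remark}\label{Rclassical}
Correcting the critical value does not make the minimum divergence tests optimal. Let $\lambda>-1$, let $N\ge I$ with $I$ large, and consider $T=N D_\lambda(n/N,M)$. Take $p_{1j}=p_{j1}=1/(2N)$ for $j\ge2$, with the remaining mass on the diagonal. The number of $j\ge2$ with $n_{1j}+n_{j1}=1$ has mean at least $(I-1)/e$, and variance $O(I)$ by the Efron--Stein inequality. By (\ref{compare}) and (\ref{leaf}), any constant critical value of size at most $\alpha$ is at least $I/K_\lambda$.

Now let $\varepsilon$ be small and $p_{12}=3\varepsilon/k_\lambda$, with the remaining mass on the diagonal. Then $D_\lambda(p,M)\ge\varepsilon$ by (\ref{leaf}). Comparison with the symmetrized table gives $T\le K_\lambda n_{12}$, so the power is at most $K_\lambda N\varepsilon/I$. Thus these tests need $N\varepsilon$ of order $I$, while order $I^{3/4}$ suffices for the ridge test, as we show next.
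\end{Remark}

\subsection{Optimal sample sizes}

Fix $0<\alpha<1/2$ and $0<\beta<1-\alpha$. Let $N_\lambda(I,\varepsilon)$ be the least $N$ for which some test of MH of size at most $\alpha$ has power at least $1-\beta$ at every $p$ with $D_\lambda(p,M)\ge\varepsilon$.

\begin{theorem}\label{Tmh}
For every $\lambda\in\mathbb R$ there is $\varepsilon_0>0$ such that, for $I\ge8$ and $0<\varepsilon\le\varepsilon_0$,
\[
N_\lambda(I,\varepsilon)\asymp
\begin{cases}
\min\{I^{2/3}\varepsilon^{-4/3},\ I^{3/4}\varepsilon^{-1}\},&\lambda>-1,\\[2pt]
I^{7/4}\varepsilon^{-1},&\lambda\le-1.
\end{cases}
\]
Here $\varepsilon_0$ and the implied constants depend only on $\lambda,\alpha,\beta$. The ridge test, which depends neither on $\lambda$ nor on $\varepsilon$, attains these orders.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Take $p'$ from Lemma \ref{Ldual}. As in Remark \ref{Rkappa}, there is $a\ge0$ such that $p'+a$ satisfies MH and $\|a\|_1\le\|C^Tp'\|_*\le\min\{1,4\Delta\}$.

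If $\lambda>-1$, take $q=(p'+a)/(1+\|a\|_1)$. Then $q\ge p/4$ and $H^2(p,q)\le24\Delta$. By (\ref{compare}), $D_\lambda(p,M)\le K_\lambda\Delta$, and (\ref{suff}) gives the bound.

If $\lambda\le-1$, decompose $p'+a$ into simple directed cycles $\gamma$ with weights $w_\gamma>0$. Multiply $w_\gamma$ by $\min_{e\in\gamma}p_e'/(p_e'+a_e)$. The resulting table $q'$ satisfies MH and $q'\le p'$. The total weight removed is at most
\[
\sum_\gamma w_\gamma\sum_{e\in\gamma}\frac{a_e}{p_e'+a_e}=\|a\|_1.
\]
Each cycle has at most $I$ cells, so $\|p'-q'\|_1\le I\|a\|_1\le4I\Delta$. If $4I\Delta\le1/2$, the normalization $q$ of $q'$ has $q\le6p$ and $H^2(p,q)\le KI\Delta$. Hence, in all cases,
\begin{equation}\label{reverse}
\min\{1,D_\lambda(p,M)\}\le K_\lambda I\Delta.
\end{equation}
Now apply (\ref{suff}) with $\delta=\varepsilon/(K_\lambda I)$.

\emph{Construction for the lower bounds.} As in \cite{Batu,CDVV,DK}, frequent cells will hide coincidences among rare ones. In addition, we arrange that the rare cells decide whether a long path lies on any cycle.

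Fix $0<\omega<1/2$ with $11\omega<1-\alpha-\beta$. Let $v=\lfloor(I-1)/7\rfloor$, and let $J=0$ if $\lambda>-1$ and $J=v$ otherwise. Put
\[
K_1=\frac5{\omega k_\lambda},\qquad
\rho=\frac{K_1N\varepsilon}{v\max\{1,J\}},\qquad
h=\omega\min\{v,N\},
\]
and take $\varepsilon_0=\min\{1,2/(5K_1)\}$. Select categories $u_0,\dots,u_J$ and $2v$ disjoint triples of further categories. Each triple defines a \emph{route} of four cells,
\[
u_J\to w_1\to w_2\to w_3\to u_0.
\]
We define two priors on a table of means $m$.
\begin{itemize}
\item Cell $(u_0,u_0)$ has mean $N/\omega$. Each cell $(u_{j-1},u_j)$, $1\le j\le J$, has mean $v\rho$.
\item Let $Z$ be Poisson with mean $h$, conditioned on $Z\le\min\{v,N\}$. This event has probability at least $1-\omega$. Choose uniformly $v$ routes to be \emph{light} and $Z$ other routes to be \emph{masks}.
\item Each mask omits one of its four cells, chosen uniformly. It gives mean $1$ to the other three cells and to their transposes.
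\item Under the null prior, each light route gives mean $\rho$ to its four cells. Under the alternative prior, it gives mean $4\rho$ to one of them, chosen uniformly.
\end{itemize}
All other means are zero, and the choices within routes are independent. In both cases $N/\omega\le\|m\|_1\le5N/\omega$. Put $p=m/\|m\|_1$. Under the null prior, $p\in M$.

Under the alternative prior with $J=0$, inequality (\ref{leaf}) gives $H^2(p,M)\ge v\rho/\|m\|_1$. With $J=v$, finiteness of $D_\lambda(p,q)$ forces $q$ to vanish wherever $p$ does, because $\phi_\lambda(0)=\infty$. Every route is broken, so no cell $(u_{j-1},u_j)$ lies on a directed cycle in the support of $p$. Such a $q\in M$ therefore vanishes on these cells, and $H^2(p,q)\ge v^2\rho/\|m\|_1$. In both cases
\[
D_\lambda(p,M)\ge k_\lambda K_1\omega\varepsilon/5=\varepsilon.
\]

\emph{The priors cannot be distinguished.} Let $\zeta=v\rho^2/\sqrt h$. Then
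\[
\zeta^2=\frac{K_1^4}{\omega\max\{1,J\}^4}
\max\Big\{\frac{N^3\varepsilon^4}{v^2},\ \frac{N^4\varepsilon^4}{v^3}\Big\}.
\]
So $\zeta$ is as small as we wish if $N$ is at most a sufficiently small constant times the expression in the theorem. Assume $\zeta\le1$. Since $h\le v$, we have $v\rho^4\le\zeta^2$, and in particular $\rho\le1$.

Observe independent Poisson counts with means $m$. The counts outside the routes are independent of the others, and have the same law under both priors. Call the eight counts on a route and its transpose its \emph{pattern}. By exchangeability, it suffices to compare the laws of the histogram of nonzero patterns.

Removing the conditioning on $Z$ changes each of these laws by at most $\omega$ in total variation. The masks then contribute independent Poisson numbers of each pattern. Consider a pattern $y\in\{0,1,\dots\}^4$ with zero counts on the transposed cells, and write $y!=\prod_iy_i!$. If some $y_i$ is zero, the number of masks with this pattern has mean at least $he^{-6}/(4\,y!)$.

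Under either prior, a light route has pattern $y$ with probability at most $(4\rho)^{\|y\|_1}/y!$. All four of its counts are positive with probability at most $\rho^4$. Patterns with $\|y\|_1\le1$ have exactly the same probabilities under the two priors. Therefore, if the light routes with $\|y\|_1\ge2$ are erased, the histogram has the same law under both.

Adding one to a Poisson variable $Y$ with mean $\gamma$ changes its law by $\frac12E|Y/\gamma-1|\le1/(2\sqrt\gamma)$ in total variation. Condition on the light routes and restore the erased patterns one at a time. This changes the law of the histogram by at most
\[
v\rho^4+\frac{e^3v}{\sqrt h}\sum_{\|y\|_1\ge2}\frac{(4\rho)^{\|y\|_1}}{\sqrt{y!}}\le K\zeta.
\]
For small $\zeta$, the two laws of the Poisson table are thus within $2\omega+2K\zeta\le3\omega$.

Given $m$, the Poisson table has fewer than $N$ observations with probability at most $4\omega$, by Chebyshev's inequality. Otherwise, $N$ of its observations chosen at random form a multinomial sample from $p$. The two mixtures of multinomial laws are therefore within $11\omega$ of each other. Every test of size at most $\alpha$ has average power at most $\alpha+11\omega<1-\beta$ under the alternative prior.
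\end{proof}

\begin{Remark}
The exponent $7/4$ also governs the noncentrality parameter. By the Cauchy--Schwarz inequality, $\Lambda_0/N\le\min\{1,2D_{-2}(p,M)\}$. So (\ref{reverse}) and (\ref{suff}) show that $\Lambda_0\ge K_{\alpha,\beta}I^{7/4}$ guarantees power $1-\beta$.

Conversely, consider the alternatives above with $J=v$. Put $\theta_{u_j}=-j$, and extend $\theta$ so that it is constant on each connected piece of every broken route. Then $\Lambda_0\ge N(\theta^T\mu)^2/\theta^T\Sigma\theta\ge N\varepsilon/k_\lambda$. Hence every test of size at most $\alpha$ has power below $1-\beta$ at some table whose noncentrality parameter is at least a constant times $I^{7/4}$.
\end{Remark}

\subsection{Conclusions}

Linear constraints on the expected frequencies can be tested with guaranteed size, without any condition on the number of cells or on the expected counts. When the Hoffman constant is bounded, $r$ constraints are no harder to test than the equality of two distributions on $r$ categories. For marginal homogeneity, the optimal sample size takes just two forms over the power divergence family, with a jump at $\lambda=-1$.

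Three limitations should be noted. The constant $b_\alpha$ has not been evaluated numerically. Theorem \ref{Tmain} is sharp for the class of models and for MH, but particular models may be easier. Finally, the size guarantee holds for every loglinear model subject to the constraints, since it is a subset of $M$, whereas the power results concern departures from the linear constraints only.

\end{document}
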